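# Scale-Space Memory Without a Dead Zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Sepulchre approximate every scale-space memory with fading memory on a bounded set of Sobolev inputs by first-order lags, a polynomial and a dead zone. The dead zone makes the approximant variation diminishing on that input set. We show that, under the same assumptions, the dead zone can be dropped and the approximant can be made variation diminishing on all continuous inputs of finite energy. Two lower bounds limit further improvement. Variation diminishing approximants whose readout has a nonzero derivative at the origin along the slowest lag are nowhere dense, and they fail to approximate an analytic memory with one state. Moreover, for every $n$ there is a dead-zone model with two lags that no $n$-lag model, variation diminishing on all inputs, approximates better than the zero operator does.

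## I. Introduction

An approximation theorem is most useful when the model obeys the same laws as the system. For a memory, one such law is that recall should not invent oscillations. Can a nonlinear memory that obeys this law be replaced by a finite Volterra series that also obeys it?

Without the law, the answer is classical. Boyd and Chua [2] showed that fading memory permits uniform approximation, on bounded sets of slowly varying inputs, by linear filters followed by a polynomial. Recent work applies this architecture to incrementally stable state-space models [3] and to sequence models [4]. These theorems do not control the sign changes of the output.

For linear systems, the law is also well understood. Its mathematical form is the order-preserving *variation diminishing* property [5]. Imposed on the map from past inputs to future outputs, it selects the relaxation systems of Willems [6], which are nonnegative mixtures of first-order lags [1], [7]. Grussler and Sepulchre [7] observed that a sign-preserving static nonlinearity at the output retains the property. Shali and Sepulchre [8] study a different nonlinear extension of relaxation, based on complete monotonicity.

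The two subjects meet in the *scale-space memories* of Wu and Sepulchre [1], the work closest to this paper. Their universal approximation theorem passes the Boyd–Chua polynomial through a dead zone, which erases the spurious sign changes. The resulting model is no longer a Volterra series, and it ignores all weak inputs. It is also guaranteed to diminish variation only on the input set used in the approximation.

This paper examines how far these restrictions can be lifted. Under the input bounds and fading memory assumption of [1], the **contributions** are the following.

1. We construct purely polynomial approximants that diminish variation on all continuous inputs of finite energy (Theorem 1).
2. We show that an infinitesimal dead zone is unavoidable. For an open dense set of memories, every sufficiently accurate variation diminishing approximant with a differentiable readout is insensitive, to first order at rest, to its slowest lag (Theorem 2).
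3. We show that diminishing variation on all inputs can require arbitrarily many lags, even when the target is a dead-zone model with two lags (Theorem 3).

## II. Hankel Operators and Sign Patterns

We describe a past input $u$ by its *history* $v(s)=u(-s)$, where $s\ge0$ is the age. Waiting for a time $t$ with zero input turns $v$ into $A_tv$, which equals $v(s-t)$ for $s\ge t$ and vanishes for $s<t$.

As in [1, Sec. II], a *Hankel operator* $H:L_2(\mathbb R_+)\to L_2(\mathbb R_+)\cap C_b(\mathbb R_+)$ is the past-to-future map of a causal, time-invariant and possibly nonlinear system. It has the form
$$Hv(t)=\Phi(A_tv),\qquad \Phi(0)=0 .$$

A *word* is a nonempty finite string of alternating signs. We write $|\alpha|$ for the length of a word $\alpha$ and $-\alpha$ for the word with opposite signs. We write $\alpha\preceq\beta$ if $\alpha=\beta$ or $|\alpha|<|\beta|$.

A word *occurs* in a function or sequence $f$ if $f$ takes its signs, strictly, at increasing arguments. If $f\ne0$ has finitely many sign changes, its longest word is its *pattern* $\pi(f)$. Then $\alpha$ occurs in $f$ exactly when $\alpha\preceq\pi(f)$, and $\pi(f)\preceq\alpha$ exactly when $-\alpha$ does not occur.

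**Definition 1.** We write $H\in\mathrm{OVD}(X)$ if, for each $v\in X$, every word occurring in $Hv$ occurs in $v$. We write $H\in\mathrm{OVD}$ when $X$ consists of all continuous functions in $L_2(\mathbb R_+)$.

This is the order-preserving variation diminishing property of [1]. The output has no more sign changes than the history, and it has the same pattern in case of equality. A zero output is always allowed.

Fix $M_1,M_2>0$ and a measurable weight $w:[0,\infty)\to(0,1]$ tending to zero. Set
$$K=\{v\in H^1(\mathbb R_+):\|v\|_{2}\le M_1,\ \|v'\|_{2}\le M_2\},\qquad K^\#=\{A_tv:v\in K,\ t\ge0\}.$$
The operator $H$ has *fading memory* if $\Phi$ is continuous on $K^\#$ for the norm $\|v\|_w=\|\sqrt w\,v\|_2$.

**Definition 2.** $\mathcal M$ is the class of Hankel operators in $\mathrm{OVD}(K)$ with fading memory. Errors are measured by
$$d(H,\bar H)=\sup_{v\in K}\,\sup_{t\ge0}|Hv(t)-\bar Hv(t)| .$$

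A scale-space memory in [1] is a family $\{H_\tau,K_\tau\}_{\tau>0}$ generated from $(H,K)$ by time dilation. Dilation preserves words and uniform errors. We therefore work at $\tau=1$, and each result holds simultaneously at all scales.

The state of the first-order lag with rate $a>0$ is, up to normalization,
$$x_a(v)=\int_0^\infty e^{-as}v(s)\,ds,\qquad x_a(A_tv)=e^{-at}x_a(v).$$

**Definition 3.** The *lag model* with rates $0<a_1<\dots<a_n$ and *readout* $p:\mathbb R^n\to\mathbb R$, $p(0)=0$, is
$$\bar Hv(t)=p\big(e^{-a_1t}x_{a_1}(v),\dots,e^{-a_nt}x_{a_n}(v)\big).$$

If $p$ is locally Lipschitz, this is a Hankel operator with fading memory. If $p$ is a polynomial, it is a finite Volterra series.

## III. Polynomial Scale-Space Memory and Universal Approximation

Let $D_\delta(y)=\operatorname{sgn}(y)\max\{|y|-\delta,0\}$ be the dead zone. By [1, Theorem 2], the lag models in $\mathcal M$ with readout $D_\delta\circ p$, where $p$ is a polynomial, are dense in $\mathcal M$.

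The dead zone cannot simply be deleted, because an arbitrarily small error can create sign changes wherever the output is small. Nor can variation diminishing models be freely added, as they can in the linear theory.

**Example 1.** The functional $x_1-x_2$ has the nonnegative kernel $e^{-s}-e^{-2s}$. Hence the readouts $\max\{x_1-x_2,0\}$ and $\min\{x_1-x_2,0\}$ both define operators in $\mathrm{OVD}$. Their sum gives one lag a negative weight, so it is not in $\mathrm{OVD}$ by [1, Theorem 1].

Thus the class is not convex, and the Stone–Weierstrass theorem does not apply within it. Its conclusion holds nevertheless.

**Theorem 1.** *For every $H\in\mathcal M$ and $\epsilon>0$, there is a lag model $\bar H$ with integer rates and a polynomial readout such that*
$$\bar H\in\mathrm{OVD},\qquad d(H,\bar H)<\epsilon .$$

**Remark 1.** The target is assumed to diminish variation only on $K$, and the error is controlled only there. The approximant diminishes variation on continuous $L_2$ inputs of any amplitude and bandwidth. Unless it is the zero operator, it vanishes on no open set of inputs.

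The construction has three ingredients. Additional lags first *certify* a word of the history, by a test that reports no false word on any input. Each free trajectory is then assigned a polynomial in a monotone time variable, with degree limited by the certified word. This limit has a form that survives small perturbations, namely that one derivative has no zero. Finally, the assignment is approximated by polynomials in the states that are homogeneous with respect to aging.

## IV. Limits of Universal Approximation

### A. An infinitesimal dead zone remains

Theorem 1 suggests a stronger goal. One would like the approximant to be a minimal relaxation system, corrected by higher-order terms in its own states. The following class contains all such models.

**Definition 4.** A lag model is *regular* if its readout is differentiable at the origin and $\partial_1p(0)\ne0$, where the first coordinate is the slowest lag.

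Every lag model with an observable linearization is regular. Without the variation diminishing requirement, regularity is obtained by adding a small multiple of the slowest state to a polynomial readout. With that requirement, it destroys universality.

**Theorem 2.** *Let $\mathcal R$ be the set of regular lag models in $\mathrm{OVD}(K)$, with any number of lags and any rates.*

1. *For every $H\in\mathcal M$ and $\gamma>0$, there is $H'\in\mathcal M$ with*
$$d(H,H')\le2\gamma,\qquad \inf_{\bar H\in\mathcal R}d(H',\bar H)\ge\gamma .$$
*In particular, $\mathcal R\cap\mathcal M$ is nowhere dense in $\mathcal M$.*

2. *Let $\phi:\mathbb R\to\mathbb R$ be increasing, globally Lipschitz and twice continuously differentiable, with $\phi(0)=0$ and $\phi''(0)\ne0$. The Hankel operator of*
$$\dot y=-y+\phi(u) \tag{1}$$
*belongs to $\mathcal M\cap\mathrm{OVD}$ and has positive distance from $\mathcal R$.*

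**Example 2.** Take $\phi(u)=\log\frac{1+e^u}{2}$. Then (1) is analytic and has one state, and its linearization is a single lag. Theorem 1 approximates it to any accuracy. By Theorem 2, the slowest mode is unobservable in the linearization of every sufficiently accurate such approximant.

### B. The number of lags cannot be preserved

The dead zone of [1] adds no state to the polynomial model, whereas the proof of Theorem 1 adds many. Some increase is necessary, and it cannot be bounded in terms of the number of lags, the degree and the relative accuracy.

**Theorem 3.** *For every $n$, there is a lag model $H\in\mathcal M$ with two lags and readout $D_\delta\circ p$, where $p$ is linear, such that $d(H,0)=1$ and*
$$d(H,\bar H)\ge1$$
*for every lag model $\bar H\in\mathrm{OVD}$ with at most $n$ lags, whatever its rates and readout.*

**Remark 2.** The proof uses only that $\bar H$ maps nonnegative histories to nonnegative outputs.

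## V. Conclusion and Future Research

On the input set $K$, scale-space memories with fading memory can be approximated by finite Volterra series that diminish variation on all continuous inputs of finite energy. In general these approximants cannot be regular, and they can need many more lags than a dead-zone model.

Theorem 1 relies on compactness and gives no estimate of the degree or of the number of lags. Such estimates for Lipschitz memories remain open, as does a description of the closure of $\mathcal R$.

## VI. Proofs

### A. Three standard facts

Set $A_\infty v=0$.

**Lemma 1.** *The set $K$ is uniformly bounded, equicontinuous and compact for locally uniform convergence. The map $(v,t)\mapsto A_tv$ is continuous from $K\times[0,\infty]$ onto $K^\#$, which is therefore compact. If $v_k\to v$ in $K^\#$, then $\int e^{-as}|v_k-v|\,ds\to0$ for each $a>0$. Finally, for each $a>0$, the numbers $x_{a+2j}(v)$, $j=0,1,\dots$, determine $v\in L_2$.*

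*Proof.* The first statement follows from the Sobolev inequality, the Arzelà–Ascoli theorem and weak lower semicontinuity of the norms. If $(v_k,t_k)\to(v,t)$, then $A_{t_k}v_k\to A_tv$ boundedly and almost everywhere. The weighted tails are uniformly small because $w\to0$. This gives the second statement.

For the third, $|v_k-v|$ is bounded in $L_2$ and tends to zero against the dense set $\sqrt w\,L_2$. Hence it tends to zero weakly. The last statement follows from the Weierstrass theorem in the variable $e^{-2s}$. ∎

The next two lemmas are classical arguments from total positivity and Chebyshev systems [5], [9].

**Lemma 2.** *Let $g\in L_2$ be continuous and let $a_0>\dots>a_J>0$. Every word occurring in $(x_{a_0}(g),\dots,x_{a_J}(g))$ occurs in $g$.*

*Proof.* Otherwise $g$ has a pattern, and the word $\alpha=-\pi(g)$ occurs in the sequence at some $k=|\alpha|$ rates. Let $f$ be a nonzero combination of those $k$ exponentials that vanishes at $k-1$ points separating the sign intervals of $g$.

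By Descartes' rule for exponential sums, these zeros are simple, there are no others, and the coefficients alternate strictly. Near $-\infty$, the sign of $f$ is that of its first coefficient. After a change of sign, both $f$ and its coefficients have pattern $\alpha$. The first fact gives $\int fg\le0$ and the second gives $\int fg>0$. ∎

**Lemma 3.** *Let $\varphi\in C^m[0,1]$. There is a constant $C$ with the following property. If $\nu$ is a finite signed measure on $[0,1]$, and $Q\nu$ has one sign for some monic polynomial $Q$ of degree at most $m$ with all its zeros simple and in $[0,1]$, then*
$$\Big|\int\varphi\,d\nu\Big|\le C\max_{0\le j\le m}\Big|\int\zeta^j\,d\nu(\zeta)\Big| .$$

*Proof.* Newton interpolation at the zeros of $Q$ gives $\varphi=I+Q\psi$ with $\deg I<\deg Q$. The coefficients of $I$ and $Q$, and $\sup|\psi|$, are bounded in terms of $m$ and $\|\varphi\|_{C^m}$. Since $Q\nu$ has one sign, $|\int Q\psi\,d\nu|\le\sup|\psi|\,|\int Q\,d\nu|$. ∎

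### B. Proof of Theorem 1

Put $\gamma=\epsilon/3$. By Lemma 1, $Hv(t)$ is uniformly continuous on $K\times[0,\infty]$. It vanishes when $v=0$ or $t=\infty$.

**Step 1: the words that matter.** Let $K_\alpha$ be the set of $v\in K$ for which $\alpha$ occurs in $Hv$ at times where $|Hv(t)|\ge\gamma$. Each $K_\alpha$ is compact. By uniform continuity, there is $m\ge1$ such that $K_\alpha$ is empty whenever $|\alpha|>m$.

Let $X=\bigcup_\alpha K_\alpha$. If $X$ is empty, the zero readout suffices, so assume it is not.

Since $H\in\mathrm{OVD}(K)$, the word $\alpha=(\alpha_1,\dots,\alpha_k)$ occurs in every $v\in K_\alpha$. It does so with a uniform margin. There is $\mu\in(0,1)$ such that, for every $\alpha$ and $v\in K_\alpha$, some ages $s_i$ satisfy
$$s_i\in[\mu,1/\mu],\qquad s_{i+1}-s_i\ge\mu,\qquad \alpha_iv(s_i)>\mu. \tag{2}$$
Indeed, the sets of $v$ satisfying (2) are open, increase as $\mu\downarrow0$, and cover $K_\alpha$.

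**Step 2: a preliminary set of lags.** We use odd positive rates, and even rates that are at least $2m+2$. For a finite set $R$ of such rates, write $x=(x_a)_{a\in R}$. Let $\iota$ be the involution $x_a\mapsto(-1)^ax_a$.

There is a finite set $R_0$ such that, for all $R\supseteq R_0$ and $v_1,v_2\in K^\#$,
$$x(v_1)=x(v_2)\implies|\Phi(v_1)-\Phi(v_2)|<\gamma, \tag{3}$$
$$x(v_1)=\iota x(v_2)\implies|\Phi(v_1)|<\gamma. \tag{4}$$
To see this, note that the pairs violating either implication form compact sets that decrease with $R$. Their intersections are empty by Lemma 1. In (3), equality at all rates gives $v_1=v_2$. In (4), the odd rates give $v_1=-v_2$ and the even rates give $v_1=v_2$, so $v_1=0$.

For $R\supseteq R_0$, put $W=2\prod_{a\in R}a$. For $x\ne0$, define
$$N(x)=\sum_{a\in R}x_a^{W/a},\qquad r=N^{1/W},\qquad \theta_a=\frac{x_a}{r^a},\qquad z=\frac1{1+N}.$$
The exponents $W/a$ are even, so $\theta$ lies on the compact set $\Sigma=\{N=1\}$. The pair $(\theta,z)$ determines $x$. Aging by $t$ multiplies $r$ by $e^{-t}$, so it keeps $\theta$ fixed and increases $z$. We write $r(v)$, $\theta(v)$, $z(v)$ for the values at $x(v)$.

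Taking $v_2=0$ in (3) shows that the lags in $R_0$ have no common zero on $X$. Also $|x_a|\le M_1$ on $K$, and
$$\max_a|x_a|^{1/a}\le r\le2\max_a|x_a|^{1/a}.$$
Hence there are constants $0<r_0\le r_1$, *independent of $R\supseteq R_0$*, such that $r(v)\in[r_0,r_1]$ for all $v\in X$.

**Step 3: certifying words.** We localize with gamma densities, as in the Post–Widder inversion formula [10]. For $r>0$ let $\xi=\xi_r(s)=e^{-2s}/r^2$. The quantity
$$\frac{2\lambda^{j+1/2}}{\Gamma(j+1/2)}\int_0^\infty\xi^{j+1/2}e^{-\lambda\xi}\,v(s)\,ds \tag{5}$$
is the expectation of $v$, viewed as a function of $\xi$ and extended by zero, under the gamma law with shape $j+\frac12$ and rate $\lambda$.

For $j=\lfloor\lambda\xi_r(s_0)\rfloor$, this law has mean $\xi_r(s_0)+O(1/\lambda)$ and variance $O(1/\lambda)$. Since $K$ is bounded and equicontinuous, (5) tends to $v(s_0)$ as $\lambda\to\infty$. The convergence is uniform over $v\in K$, $r\in[r_0,r_1]$ and $s_0\in[\mu,1/\mu]$.

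Now make the following choices, in this order.

- Fix $\lambda$ so that this error is below $\mu/2$, and so that ages in $[\mu,1/\mu]$ at distance at least $\mu$ give different indices $j$.
- Fix an integer $J\ge\max\{\lambda/r_0^2,\ m+\max R_0\}$.
- Fix a polynomial $\rho(\xi)=\sum_{i=0}^L\rho_i\xi^i$ of degree $L$, positive on $[0,\infty)$ and close to $e^{-\lambda\xi}$ on $[0,r_0^{-2}]$. A square plus a small constant will do. Take it so close that substituting it for $e^{-\lambda\xi}$ changes (5) by less than $\mu/2$, for all $j\le J$, $v\in K$ and $r\in[r_0,r_1]$.
- Fix $R=R_0\cup\{1,3,\dots,2(J+L)+1\}$.

Define a linear map $b=(b_J,b_{J-1},\dots,b_0)$ by
$$b_j(\theta)=\sum_{i=0}^L\rho_i\,\theta_{2(i+j)+1}.$$
It uses only odd rates, so $b(\iota\theta)=-b(\theta)$. For any $v\in L_2$ with $x(v)\neq0$, and with $r=r(v)$,
$$\theta_a(v)=\int_0^\infty\xi^{a/2}v\,ds,\qquad b_j(\theta(v))=\int_0^\infty\xi^{j+1/2}\rho(\xi)\,v\,ds .$$

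The map $b$ has three properties. In each, $v$ is a continuous $L_2$ history with $x(v)\ne0$.

**(P1)** Every word occurring in $b(\theta(v))$ occurs in $v$.

**(P2)** If $v\in K_\alpha$, then $\alpha$ occurs in $b(\theta(v))$.

**(P3)** There is $c_0>0$ such that $|b(\theta(v))|\ge c_0$ whenever $v\in X$ or $v$ has at most $m$ sign changes.

Property (P1) is Lemma 2 applied to $\rho(\xi)v$. Property (P2) follows from (2) and the choices above, since $r(v)\in[r_0,r_1]$ and increasing ages give decreasing indices. On $X$, property (P3) follows from (P2) and compactness.

Suppose finally that $v$ has at most $m$ sign changes. Put $\zeta=\xi/(1+\xi)$, and let $\nu$ be the image under the monotone map $s\mapsto\zeta$ of the measure
$$\xi^{1/2}\rho(\xi)(1+\xi)^Jv(s)\,ds .$$
This measure satisfies the hypothesis of Lemma 3. Its moments of order at most $m$ are fixed linear combinations of the $b_j$. With $\kappa=(a-1)/2$, we have
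$$\theta_a=\int\varphi_a\,d\nu,\qquad \varphi_a(\zeta)=\frac{\zeta^\kappa(1-\zeta)^{J+L-\kappa}}{(1-\zeta)^L\rho\big(\zeta/(1-\zeta)\big)}.$$
The denominator is a polynomial that is positive on $[0,1]$. For odd $a\in R$, both exponents in the numerator are nonnegative integers. For even $a\in R$, both exceed $m$. Thus $\varphi_a\in C^m[0,1]$, and $\varphi_a$ depends on neither $v$ nor $r$.

Lemma 3 now gives $|\theta|\le C|b(\theta)|$. Since $\Sigma$ is bounded away from zero, (P3) follows.

Let
$$Z=\{\theta\in\Sigma:|b(\theta)|\ge c_0\},\qquad \pi_\theta=\pi(b(\theta)).$$
The set $Z$ is compact and invariant under $\iota$, which has no fixed point in it.

**Step 4: the signs required on one trajectory.** Consider the compact sets
$$E_\pm=\{(\theta(v),z(v)):v\in K^\#,\ \pm\Phi(v)\ge2\gamma\}\subset Z\times(0,1).$$
Write $E_\pm(\theta)$ for their fibers, and $\Theta$ for the projection of $E_+\cup E_-$ onto $Z$.

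First, $\Theta\cap\iota\Theta=\emptyset$. Otherwise $\theta(v_1)=\iota\theta(v_2)$ for two histories with $|\Phi|\ge2\gamma$, and we may assume $r(v_1)\le r(v_2)$. Then $x(v_1)=\iota x(A_tv_2)$ for some $t\ge0$, which contradicts (4).

Next fix $\theta\in\Theta$. Write the state with the least $z$ in $E_+(\theta)\cup E_-(\theta)$ as $x(A_{t_0}v)$, where $v\in K$. Every point of $E_\pm(\theta)$ corresponds to a state $x(A_tv)$ with $t\ge t_0$, and (3) gives $\pm Hv(t)>\gamma$ there.

The two fibers are therefore disjoint compact sets. They alternate in the order of a word $\alpha$ with $v\in K_\alpha$. By Step 1 and (P2),
$$|\alpha|\le m,\qquad\alpha\preceq\pi_\theta. \tag{6}$$

Let $\mathcal P$ be the space of real polynomials in $z$ of degree less than $m$. The *type* of a nonzero polynomial of degree $k-1$ is the word of length $k$ that ends with the sign of its leading coefficient. Placing one zero in each of the $|\alpha|-1$ gaps where the fibers alternate gives a polynomial of type $\alpha$ that is positive on $E_+(\theta)$ and negative on $E_-(\theta)$.

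Put $F_\pm=E_\pm\cup\iota E_\mp$, where $\iota$ acts on the first component. For each $\theta\in Z$, we can choose $c_\theta\in\mathcal P$ such that

- $\pm c_\theta>0$ on $F_\pm(\theta)$;
- $c_\theta$ has type exactly $\pi_\theta$ whenever $|\pi_\theta|\le m$;
- $c_{\iota\theta}=-c_\theta$.

On $\Theta$, use the polynomial just constructed. If $|\alpha|<|\pi_\theta|\le m$, add a small leading term. By (6), this gives the second condition. On $\iota\Theta$, use the third condition as the definition. Elsewhere the fibers are empty, and we make one choice for each pair $\{\theta,\iota\theta\}$.

**Step 5: a continuous choice.** We glue these polynomials by a partition of unity, as in selection theory [11]. The cover is chosen to prevent cancellation of leading terms.

For each $\theta\in Z$, choose a radius $\sigma_\theta=\sigma_{\iota\theta}>0$ such that every $\vartheta\in Z$ with $|\vartheta-\theta|<2\sigma_\theta$ satisfies
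$$\pi_\theta\preceq\pi_{\vartheta},\qquad \pm c_\theta>0\ \text{ on }F_\pm(\vartheta). \tag{7}$$
This is possible because the occurrence of a word is an open condition and $F_\pm$ are compact. Take a finite $\iota$-invariant set $Y\subset Z$ whose open balls of radii $\sigma_\theta$ cover $Z$, and set
$$c(\vartheta)=\sum_{\theta\in Y}\max\{\sigma_\theta-|\vartheta-\theta|,0\}\,c_\theta .$$
The map $c:Z\to\mathcal P$ is continuous and satisfies $c\circ\iota=-c$.

Suppose $|\pi_\vartheta|\le m$. By (7), each nonzero term of the sum has type $\pi_\theta\preceq\pi_\vartheta$. Any two contributing centers are closer than twice the larger of their radii, so their types are comparable, again by (7). Thus all terms of maximal degree have the same type. It follows that $c(\vartheta)$ is nonzero and has type $\preceq\pi_\vartheta$.

For $|\alpha|\le m$, let $U_\alpha$ be the set of $f\in\mathcal P$ with the following property: for some $\beta\preceq\alpha$, the derivative $f^{(|\beta|-1)}$ has strictly the sign of the last letter of $\beta$ throughout $[0,1]$. This set is open, and it contains every polynomial of type $\preceq\alpha$.

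For such $f$ and $\beta$, the word $-\beta$ cannot occur in $f$ on $[0,1]$. If it did, a divided difference of order $|\beta|-1$ would have the wrong sign. Hence *every word occurring in $f\in U_\alpha$ on $[0,1]$ is $\preceq\alpha$.*

The sets $Z_\alpha=\{\theta\in Z:\pi_\theta\preceq\alpha\}$ are compact, and we have shown that
$$c(Z_\alpha)\subset U_\alpha\quad(|\alpha|\le m),\qquad \pm c(\theta)(z)>0\quad\text{for }(\theta,z)\in E_\pm. \tag{8}$$
These are finitely many open conditions on compact sets. They remain true for every map that is uniformly close enough to $c$.

**Step 6: polynomial coefficients.** Give $x_a$ the weight $a$. Let $\mathcal A$ be the algebra spanned by the monomials whose weight is divisible by $W$. Its elements are invariant under $\iota$.

This algebra separates the $\iota$-orbits in $Z$. Suppose that all its elements agree at $\theta$ and $\vartheta$. Since $b(\theta)\ne0$, there is an odd rate $a$ with $\theta_a\ne0$. The monomial $x_a^W$ gives $\vartheta_a=\pm\theta_a$. After applying $\iota$ if necessary, we have $\vartheta_a=\theta_a$. For any other rate $a'$, the monomial $x_{a'}^{a}x_a^{W-a'}$ has weight $aW$. Since $a$ is odd, it gives $\vartheta_{a'}=\theta_{a'}$.

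By the Stone–Weierstrass theorem, $\mathcal A$ is dense among the continuous $\iota$-invariant functions on $Z$.

Let $V$ be the product of the odd rates in $R$. For odd $a$, the monomials $e_a=x_a^{V/a}$ have weight $V$ and change sign under $\iota$. They have no common zero on $Z$. Any continuous $f$ with $f\circ\iota=-f$ can therefore be written as
$$f=\sum_{a\text{ odd}}e_a\,\frac{fe_a}{\sum_{a'\text{ odd}}e_{a'}^2},$$
where the fractions are continuous and invariant. So $f$ is a uniform limit of polynomials whose monomials have weights congruent to $V$ modulo $W$. Multiplying these monomials by powers of $N$ equalizes their weights without changing their values on $\Sigma$.

Apply this to the $m$ coefficients of $c$. We obtain weighted homogeneous polynomials $q_0,\dots,q_{m-1}$ of a common weight $\Lambda>0$ such that
$$\tilde c(\theta)(z)=\sum_{j=0}^{m-1}q_j(\theta)z^j$$
satisfies (8). Define the polynomial
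$$q(x)=\sum_{j=0}^{m-1}q_j(x)\,(1+N(x))^{m-1-j}.$$
Then $q(0)=0$, and for $x\ne0$,
$$q(x)=r^\Lambda(1+N)^{m-1}\,\tilde c(\theta)(z). \tag{9}$$

We claim that the lag model with readout $q$ belongs to $\mathrm{OVD}$. Let $v\in L_2$ be continuous. If $x(v)=0$, the output vanishes. Otherwise, by (9), every word of the output occurs in $\tilde c(\theta(v))$ on $[0,1]$, and so has length at most $m$.

If $v$ has at least $m$ sign changes, all such words occur in $v$. If it has fewer, (P1) and (P3) give $\theta(v)\in Z_{\pi(v)}$. Then $\tilde c(\theta(v))\in U_{\pi(v)}$, so every word of the output is $\preceq\pi(v)$. This proves the claim.

**Step 7: the amplitude.** By (8) and (9), $q(x(v))$ is nonzero and has the sign of $\Phi(v)$ on the compact set $\{v\in K^\#:|\Phi(v)|\ge2\gamma\}$. Define
$$\Psi(v)=\frac{D_{2\gamma}(\Phi(v))}{q(x(v))}$$
on that set, and $\Psi=0$ elsewhere. The function $\Psi$ is continuous and nonnegative on $K^\#$.

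By Lemma 1 and the Stone–Weierstrass theorem, $\sqrt\Psi$ is a uniform limit of polynomials $G$ in finitely many lags with integer rates. For a suitable $G$, the polynomial $p=G^2q$ is within $\gamma/2$ of $D_{2\gamma}\circ\Phi$ on $K^\#$. It is thus within $5\gamma/2<\epsilon$ of $\Phi$.

Multiplying an output by a nonnegative function creates no word. Hence the lag model with readout $p$ belongs to $\mathrm{OVD}$. ∎

### C. Proof of Theorem 2

Call $v\in K$ a *test history* if, for some $B,\ell>0$,
$$v(s)=-B\sin(s/\ell)\ \text{ on }[0,2\pi\ell],\qquad v(s)=0\ \text{ for }s>2\pi\ell .$$
Its pattern is $(-,+)$, and for every $a>0$,
$$x_a(v)=-B\ell\,\frac{1-e^{-2\pi a\ell}}{1+a^2\ell^2}<0. \tag{10}$$

Let $\bar H\in\mathcal R$. Differentiability at the origin gives, for every history $v$,
$$\lim_{t\to\infty}e^{a_1t}\bar Hv(t)=\partial_1p(0)\,x_{a_1}(v).$$
A nonzero nonnegative history in $K$ shows that $\partial_1p(0)>0$. By (10), the response to a test history is eventually negative. Since the word $(+,-)$ does not occur in that history,
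$$\bar Hv(0)\le0\quad\text{for every test history }v\text{ and every }\bar H\in\mathcal R. \tag{11}$$

*Part 1.* Choose a test history $v_0$ of amplitude so small that $\sup_t|Hv_0(t)|<\gamma$. The sets
$$T=\{v\in K:\ \sup_t|Hv(t)|\ge\gamma\ \text{ or }\ v\le0\},\qquad T^\#=\{A_tv:v\in T,\ 0\le t\le\infty\}$$
are compact and contain zero. We have $v_0\notin T^\#$, because $v_0\notin T$ and $v_0$ does not vanish identically on any initial interval.

By compactness, finitely many lags $x$ separate $v_0$ from $T^\#$. Choose a Lipschitz function $\chi$ with values in $[0,1]$ that equals one at $x(v_0)$ and zero on $x(T^\#)$. Set
$$H'v(t)=D_\gamma(Hv(t))+\gamma\,\chi(x(A_tv)).$$
This is a Hankel operator with fading memory, and $d(H,H')\le2\gamma$.

For $v\in T$, the second term vanishes and the first creates no word. For $v\in K\setminus T$, the first term vanishes, the output is nonnegative, and $v$ takes a positive value. Thus $H'\in\mathcal M$. Since $H'v_0(0)=\gamma$, (11) gives the lower bound.

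*Part 2.* The Hankel operator of (1) is
$$Hv(t)=e^{-t}\int_0^\infty e^{-s}\phi(v(s))\,ds.$$
A nonzero output has constant sign, and that sign occurs in $v$. Hence $H\in\mathrm{OVD}$. Fading memory follows from Lemma 1, since $\phi$ is Lipschitz.

Reversing the signs of both input and output preserves $\mathcal R$ and $d$, so we may assume $\phi''(0)>0$. Take $B=\frac12M_2\sqrt\ell$. Then $\|v'\|_2^2=\pi M_2^2/4$ and $\|v\|_2^2=\pi M_2^2\ell^2/4$, so $v$ is a test history for small $\ell$.

By (10), $x_1(v)=O(\ell^{5/2})$. Taylor's formula gives
$$Hv(0)=\Big(\frac\pi8M_2^2\,\phi''(0)+o(1)\Big)\ell^2\qquad(\ell\to0).$$
Fix $\ell$ so that this number is positive. By (11), it bounds from below the distance from $H$ to $\mathcal R$. ∎

### D. Proof of Theorem 3

Put $a=M_2/(4M_1)$, and choose $h>0$ with $(1+e^{-ah})^n\le3/2$. For $\eta>0$, let
$$g(s)=e^{-2as}-\eta e^{-as},\qquad v_0=M_1\,g/\|g\|_2 .$$
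As $\eta\to0$, the ratio $\|g'\|_2/\|g\|_2$ tends to $2a$, and the negative part of $g$ tends to zero in $L_2$. We can therefore fix $\eta$ so that
$$3\eta\le e^{-a(nh+1)},\qquad v_0\in K,\qquad\langle A_tv_0,v_0\rangle\ge-\tfrac12M_1^2\quad(t\ge0). \tag{12}$$
The history $v_0$ takes both signs.

*The target.* For $0<\delta<1$, define
$$Hv(t)=-\frac1{1-\delta}\,D_\delta\!\left(\frac{\langle v_0,A_tv\rangle}{M_1^2}\right).$$
After rescaling the threshold, this is a dead zone applied to a linear combination of the lags with rates $a$ and $2a$. The Cauchy–Schwarz inequality gives $|Hv(t)|\le1$ on $K$, and $Hv_0(0)=-1$. Thus $d(H,0)=1$.

If $v\in K$ and $Hv(t)\ne0$, then $A_tv$ is within $M_1\sqrt{2(1-\delta)}$ of $v_0$ or of $-v_0$ in $L_2$, according to the sign of the output. For $\delta$ close to one, this forces $v$ to take both signs.

If $Hv$ took opposite signs at times $t<t'$, then, aging being an isometry of $L_2$,
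$$\|A_{t'-t}v_0+v_0\|_2\le2M_1\sqrt{2(1-\delta)}.$$
The left side is at least $M_1$ by (12), so this is impossible for $\delta$ close to one. Fixing such a $\delta$ gives $H\in\mathcal M$.

*The lower bound.* Let $\bar H\in\mathrm{OVD}$ have rates $a_1,\dots,a_n$, after adding unused lags if necessary. Choose a continuous function $\psi$ with $0\le\psi(s)\le4\eta e^{-as}$ that vanishes on $[0,nh]$ and equals $4\eta e^{-as}$ on $[nh+1,\infty)$. With the shift $(S\psi)(s)=\psi(s+h)$, set
$$f=\prod_{i=1}^n\big(I-e^{-a_ih}S\big)\psi .$$
Since $\psi$ vanishes on $[0,nh]$, we have $x_{a_i}(S^j\psi)=e^{a_ijh}x_{a_i}(\psi)$ for $j\le n$. Hence $x_{a_i}(f)=0$ for every $i$.

Expanding the product gives
$$|f(s)-\psi(s)|\le4\eta e^{-as}\big((1+e^{-ah})^n-1\big)\le2\eta e^{-as},$$
and therefore
$$g(s)+f(s)\ge e^{-2as}-3\eta e^{-as}+\psi(s)\ge0 .$$
The last inequality follows from (12) for $s\le nh+1$, and from the choice of $\psi$ for larger $s$.

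Thus $v_0$ produces the same $n$ states as the continuous nonnegative $L_2$ history $M_1(g+f)/\|g\|_2$. It follows that $\bar Hv_0(0)\ge0$, whereas $Hv_0(0)=-1$. ∎
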